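# COERCIVITY AND THE CRITICAL WINDOW OF GAUSSIAN NONMONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems with cost mapping $\lambda x-Ax-q$, where $\lambda>0$ and $A$ is a standard Gaussian $n\times n$ matrix. The cone must be far from a subspace, in a sense that covers all self-dual cones, and $q$ is either Gaussian or a fixed, suitably central vector of the dual cone. With probability tending to one, uniformly in $\lambda$, such a problem is solvable if and only if it satisfies Konnov's coercivity condition for the regularization method. This holds even in the critical window, where we find the limit law of solvability. The reason is that all cone-constrained eigenvalues of $A$ agree up to $o(1)$, although they fluctuate on the scale $1$.

*2020 Mathematics Subject Classification.* 90C33, 47J20, 60B20, 60D05.

*Key words and phrases.* Nonmonotone complementarity problems, coercivity conditions, regularization method, Pareto eigenvalues, critical window.

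## 1. Introduction and preliminaries

Given a closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f$ with $f(x,x)=0$, the equilibrium problem (EP) asks for $x^*\in K$ with

$$f(x^*,y)\ge0\quad\forall y\in K. \tag{1.1}$$

The regularization method replaces it by the problems of finding $z^\varepsilon\in K$ with

$$f(z^\varepsilon,y)+\varepsilon[\mu(y)-\mu(z^\varepsilon)]\ge0\quad\forall y\in K, \tag{1.2}$$

where $\varepsilon>0$ and $\mu:\mathbb R^n\to\mathbb R$ is strongly convex. Konnov (Ref. [13]) justified the method without monotonicity under the following condition.

**(H)** *For some strongly convex $\mu$ and some $r>0$, every $x\in K$ with $\mu(x)>r$ admits $y\in K$ with $\mu(y)<\mu(x)$ and $f(x,y)\le0$.*

The case $\mu(x)=\|x\|^2/2$ is due to Bianchi and Pini (Ref. [5]). As in Ref. [13], we call it **(C2)**.

Conditions of this kind are necessary for solvability under generalized monotonicity; see Refs. [4], [5] and Ref. [13], Theorem 2.7. In general they are not. We ask how many solvable nonmonotone problems they miss.

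Let $K$ be a closed convex cone with dual cone $K^*$, and let $f(x,y)=\langle G(x),y-x\rangle$. Then (1.1) is the complementarity problem (CP)

$$x\in K,\quad G(x)\in K^*,\quad\langle x,G(x)\rangle=0. \tag{1.3}$$

We take

$$G(x)=\lambda x-Ax-q,$$

where $A$ has independent standard normal entries. This mapping is monotone only for $\lambda\ge(1+o(1))\sqrt{2n}$.

For $K=\mathbb R^n_+$ and $q=(1,\dots,1)$, CP (1.3) describes equilibria of random Lotka–Volterra systems. Methods of statistical physics predict a transition near $\lambda=\sqrt{n/2}$; see Refs. [7], [16]. The rigorous existence results of Refs. [8], [11] cover the monotone range. For random *convex* programs, the location of the transition was found in Ref. [1] and its profile in Ref. [10]. Those results rest on a kinematic formula for the intersection of convex cones, which does not apply to (1.3).

Locating a threshold would not answer our question. There is a window of values of $\lambda$ in which the probability of solvability stays away from $0$ and $1$. In that window, solvability and **(H)** have to be compared instance by instance.

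We make this comparison under the assumptions on $K$ and $q$ given in Section 2. They include all self-dual cones with Gaussian $q$, and the Lotka–Volterra case. Let $\Pi$ be the projection onto $K$ and $\gamma$ a standard Gaussian vector. We prove the following as $n\to\infty$.

(i) *All $K$-eigenvalues of $A$ lie within $o(1)$ of one random number $\Lambda$, whose law is asymptotically that of $\|\Pi\gamma\|$* (Theorem 5.1).

(ii) *Uniformly in $\lambda>0$, solvability, condition* **(H)**, *convergence of the regularization method and the inequality $\lambda>\Lambda$ are equivalent with probability tending to one* (Theorem 5.2).

For example, on the orthant the probability of solvability at $\lambda=\sqrt{n/2}+s$ tends to $\Phi(s\sqrt{8/5})$, where $\Phi$ is the standard normal distribution function.

Several ingredients are known. We count solutions by the Kac–Rice formula (Ref. [2]), face by face, in the spirit of sign-invariant models (Ref. [19]). We analyze an iteration by Gaussian conditioning (Refs. [6], [3]). Running an iteration under the Kac–Rice measure so that it returns to the counted point is an idea found in Ref. [12]. Here we need an absolute error $o(1)$ in quantities of size $\sqrt n$, and at this precision the Kac–Rice determinant cannot be discarded. Lemma 3.3 is the new device that controls it.

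## 2. Coercivity conditions

Set

$$N(x)=\{w\in-K^*\mid\langle w,x\rangle=0\},\qquad R(z)=\|\Pi z\|,\qquad\theta(z)=\Pi z/R(z),$$

with $\theta(z)=0$ if $\Pi z=0$. For $x\in K$ we have $\Pi z=x$ exactly when $z-x\in N(x)$. Since $R(z)=\max\{\langle z,y\rangle\mid y\in K,\ \|y\|\le1\}$, the function $R$ is convex and 1-Lipschitz. Its gradient is $\theta$ wherever $R>0$, and

$$\|\theta(z')-\theta(z)\|\le2\|z'-z\|/R(z). \tag{2.1}$$

Following Ref. [18], we call $(\omega,r)$ a *$K$-eigenpair* of $A$ if

$$\omega\in K,\quad\|\omega\|=1,\quad A\omega-r\omega\in N(\omega).$$

For the orthant, the numbers $r$ are the Pareto eigenvalues. Let $\Lambda$ be the largest $K$-eigenvalue, or $-\infty$ if there is none.

We use Theorem 3.2 of Ref. [13], together with the bound in its proof.

**Proposition 2.1.** Let $f$ be upper semicontinuous in its first argument and convex in its second, and let **(H)** hold. Then (1.1) and all problems (1.2) are solvable, all solutions $z^\varepsilon$ satisfy $\mu(z^\varepsilon)\le r$, and their limit points as $\varepsilon\to0$ solve (1.1).

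The next statement is deterministic and follows the classical theory of regular matrices and topological degree.

**Proposition 2.2.** (i) If $\lambda>\Lambda$, then CP (1.3) satisfies **(C2)** for every $q$.

(ii) Suppose an interval $J$ contains no $K$-eigenvalue, and CP (1.3) is unsolvable for some $\lambda\in J$ and some $q$. Then, for all $\lambda\in J$, all $q$ and all strongly convex $\mu$, the solutions of the problems (1.2), $\varepsilon>0$, form an unbounded set.

*Proof.* (i) Otherwise there are $x_i\in K$ with $\|x_i\|\to\infty$ such that $\langle G(x_i),y-x_i\rangle>0$ whenever $y\in K$ and $\|y\|<\|x_i\|$. Let $\omega$ be a limit point of $x_i/\|x_i\|$ and put $z=A\omega-\lambda\omega$. Then $\omega$ maximizes $\langle z,\cdot\rangle$ over the part of $K$ in the unit ball. Hence

$$R(z)=\langle z,\omega\rangle\le\langle\Pi z,\omega\rangle\le R(z).$$

It follows that $\Pi z=R(z)\omega$ and $z-\Pi z\in N(\omega)$. So $\lambda+R(z)$ is a $K$-eigenvalue, a contradiction.

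(ii) The solutions of (1.3) are uniformly bounded for $(\lambda,q)$ in compact subsets of $J\times\mathbb R^n$, since normalizing an unbounded sequence would give an eigenvalue in $J$. The degree of $x-\Pi(x-G(x))$ on large balls is therefore constant on $J\times\mathbb R^n$. By the hypothesis it is zero.

Let $P_\varepsilon(z)$ minimize $\|y-z\|^2/2+\varepsilon\mu(y)$ over $y\in K$. The zeros of the continuous homotopy $x-P_\varepsilon(x-G(x))$ are the solutions of (1.2). We have $P_0=\Pi$, and $P_\varepsilon$ tends to a constant, uniformly on bounded sets, as $\varepsilon\to\infty$. If these zeros were bounded, the degree would be one. □

We now state the assumptions. Set

$$\delta=\mathbb E R(\gamma)^2,\qquad m=\mathbb E\,\Pi\gamma,\qquad p(\lambda)=\mathbb P(R(\gamma)<\lambda).$$

The number $\delta\le n$ is the statistical dimension of $K$. The law of $R(\gamma)$ is a mixture of chi distributions whose weights are the intrinsic volumes of $K$; see Ref. [14]. Fix $\alpha\in(0,1)$.

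**(K)** $\|m\|\ge\alpha\sqrt n$.

We assume **(K)** from now on, together with one of the following conditions.

**(Q1)** *The vector $q$ is standard Gaussian and independent of $A$.*

**(Q2)** *The vector $q\in K^*\setminus\{0\}$ is deterministic, and $\langle q,m\rangle\ge\alpha\sqrt n\,\|q\|$.*

Under **(Q2)** we rescale so that $\|q\|=1$.

**Example 2.3.** Every self-dual cone satisfies **(K)** with $\alpha=1/3$, by Lemma 3.1. On the orthant, $q=(1,\dots,1)$ satisfies **(Q2)** with the same $\alpha$. Some restrictions are needed: CP (1.3) is almost surely solvable for every fixed $\lambda$ if $K$ is a subspace, and it has the solution $0$ if $q\in-K^*$.

The letters $c,C$ denote positive constants independent of $n$. All limits are uniform in $K$ and $q$ for fixed $\alpha$. A quantity that also depends on an integer $t$ is *negligible* if it tends to zero when first $n\to\infty$ (in the sense of the upper limit) and then $t\to\infty$.

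Gaussian concentration gives

$$\mathbb P(|R(\gamma)-\sqrt\delta|>v)\le Ce^{-cv^2},\qquad\mathbb P(\langle a,\theta(\gamma)\rangle<\alpha/4)\le Ce^{-cn} \tag{2.2}$$

for every unit vector $a$ with $\langle a,m\rangle\ge\alpha\sqrt n$.

## 3. Projected power method

Define

$$u_0=m/\|m\|,\qquad u_{j+1}=\theta(Au_j),\qquad S_j=R(Au_j).$$

We shall show that $S_t$ determines both the eigenvalues and the solvability of (1.3).

For standard Gaussian vectors $\gamma,\gamma'$ with cross-covariance $\rho I$, set $\kappa(\rho)=\mathbb E\langle\Pi\gamma,\Pi\gamma'\rangle/\delta$. Let

$$\rho_0=\|m\|/\sqrt\delta,\qquad\rho_{j+1}=\kappa(\rho_j),\qquad\sigma_j=(1-\rho_j^2)^{1/2}.$$

**Lemma 3.1.** The function $\kappa$ is 1-Lipschitz. The sequence $\rho_j\ge\alpha$ is nondecreasing, and

$$0<c(\alpha,j)\le1-\rho_j\le(1+\alpha^2j)^{-1}.$$

Every self-dual cone has $\|m\|^2\ge n/8$.

*Proof.* The Hermite expansion of $\Pi$ gives $\kappa(\rho)=\sum p_j\rho^j$, where $p_j\ge0$, $\sum p_j=1$ and $p_0=\|m\|^2/\delta\ge\alpha^2$. Almost everywhere, $\Pi'$ is symmetric with spectrum in $[0,1]$. Also $\mathbb E\operatorname{tr}\Pi'(\gamma)=\mathbb E\langle\gamma,\Pi\gamma\rangle=\delta$. Thus, in the Frobenius norm,

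$$\sum jp_j=\mathbb E\|\Pi'(\gamma)\|_F^2/\delta\le1,\qquad p_1=\|\mathbb E\,\Pi'(\gamma)\|_F^2/\delta\ge\delta/n\ge\alpha^2.$$

For $\rho\in[0,1]$ and $j\ge1$ we have $\rho^j\ge\rho-(j-1)\rho(1-\rho)$, while $\sum_{j\ge1}(j-1)p_j\le p_0$. Therefore

$$\rho+\alpha^2(1-\rho)^2\le\kappa(\rho)\le1-\alpha^2(1-\rho).$$

Since $\rho_0^2\le1-\alpha^2$, the bounds on $\rho_j$ follow by induction.

For a self-dual cone, $z=\Pi z-\Pi(-z)$. Hence $\delta=n/2$ and $p_1=1/2$. The inequality $\sum jp_j\le1$, which did not use **(K)**, now gives $p_0\ge1/4$. □

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. Let $B=[A,\xi]$, where $\xi$ is an independent standard Gaussian column, equal to $q$ under **(Q1)**. For a unit vector $y\in\mathbb R^{n+1}$, the law of $B$ given $By=g$ is that of

$$B=gy^T+\tilde B, \tag{3.1}$$

where $\tilde By=0$ and $\tilde B$ is standard Gaussian on $y^\perp$.

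In model (3.1), apply the Gram–Schmidt process to $y,u_0,u_1,\dots$ to obtain $e_0=y,e_1,e_2,\dots$. At a degenerate step, choose any new orthogonal unit vector by a fixed measurable rule. Put $g_j=Be_j$, so that $g_0=g$. Each $e_j$ is determined by $g_0,\dots,g_{j-1}$. Consequently $g_1,g_2,\dots$ are independent standard Gaussian vectors.

**Lemma 3.2.** Fix $t$ and $M$.

(i) For the unconditioned matrix $A$, there is a standard Gaussian vector $\gamma$ with $S_t-R(\gamma)\to0$ in probability.

(ii) In (3.1), let $g$ be standard Gaussian, and let $y=y(g)$ satisfy $\|y-\theta(g)\|\le Mn^{-1/4}$ whenever $\Pi g\ne0$. Then there are deterministic $b_j$ with $\sum b_j^2=1$ such that, for $h=\sum_{j=1}^{t+1}b_jg_j$,

$$\langle u_t,\theta(g)\rangle-\rho_t\to0,\qquad S_t-R(\rho_tg+\sigma_th)\to0$$

in probability. Moreover,

$$\mathbb E[R(\rho_tg+\sigma_th)-R(g)]^2\le2(1-\rho_t). \tag{3.2}$$

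*Proof.* We prove (ii). For a unit vector $a\in\mathbb R^{t+2}$, write $g^a=\sum_{j=0}^{t+1}a_jg_j$. Uniformly in $a,a'$, we have in probability

$$\langle\theta(g^a),\theta(g^{a'})\rangle-\kappa(\langle a,a'\rangle)\to0,\qquad\langle u_0,\theta(g^a)\rangle-\rho_0\to0. \tag{3.3}$$

Indeed, by the Gaussian Poincaré inequality, $\langle\Pi g^a,\Pi g^{a'}\rangle/\delta$ and $\langle u_0,\Pi g^a\rangle/\sqrt\delta$ have variance $O(1/n)$. They are uniformly Lipschitz in $a,a'$ when all $\|g_j\|\le2\sqrt n$, so a finite net gives (3.3).

Now $Au_j=g^{a(j)}$, where $a(j)$ is the coordinate vector of $u_j$ in the system $e_i$. By (3.3) and induction, the Gram matrix of $u_0,\dots,u_t,y$, indexed by $0,\dots,t+1$, differs by $o(1)$ from

$$(\rho_{\min(i,j)})_{i,j}+\operatorname{diag}(1-\rho_i).$$

By Lemma 3.1 this matrix is uniformly positive definite. The Gram–Schmidt coefficients depend continuously on such matrices. Thus $a(t)-\bar a\to0$ in probability for a deterministic unit vector $\bar a$ with $\bar a_0=\rho_t$. Define $b_j=\bar a_j/\sigma_t$.

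To replace $a(t)$ by $\bar a$ inside $R$, we use a reflection argument; cf. Ref. [17]. The vectors $g^a+g^{a'}$ and $g^a-g^{a'}$ are independent. Given the first, $R(g^a)-R(g^{a'})$ is an odd, $\|a-a'\|$-Lipschitz function of a standard Gaussian vector. It is therefore subgaussian with parameter $\|a-a'\|$. This proves (3.2), and Dudley's entropy bound gives

$$\mathbb E\sup_{\|a-\bar a\|\le\tau}|R(g^a)-R(g^{\bar a})|\le C\tau\sqrt{t+2}.$$

Hence $S_t-R(g^{\bar a})\to0$ in probability. The same proof with $y$ and $g_0$ omitted gives (i). □

Next we reweight (3.1). Fix $g$, $y$ and a linear map $Y:\mathbb R^n\to y^\perp$. Set

$$\Delta=\det(I-\tilde BY),\qquad W=\mathbb E|\Delta|,\qquad dQ=W^{-1}|\Delta|\,d\mathbb P.$$

The rows are independent, so $W\ge\mathbb E\Delta=1$. Let $e_1,e_2,\dots$ be any orthonormal vectors in $y^\perp$ such that $e_j$ is $\mathcal F_{j-1}$-measurable, where $\mathcal F_j=\sigma(g_1,\dots,g_j)$ and $g_j=\tilde Be_j$.

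**Lemma 3.3.** (i) For $\mathcal E\in\mathcal F_j$ we have $Q(\mathcal E)\le3^{j/2}\,\mathbb P(\mathcal E)^{1/2}$.

(ii) For a fixed unit vector $\omega$ and fixed $b_j$ with $\sum b_j^2=1$, we have $\mathbb E_Q\left|\left\langle\omega,\sum b_jg_j\right\rangle\right|\le3$.

The bound in (ii) does not depend on the number of terms, which is essential below.

*Proof.* Put $W_j=\mathbb E(|\Delta|\mid\mathcal F_j)$. Given $\mathcal F_{j-1}$ and the restriction of $\tilde B$ to $e_j^\perp$, the determinant is affine in $g_j$. Every real normal variable $X$ satisfies

$$\mathbb E|X|\ge\max\{|\mathbb EX|,\ (2\operatorname{Var}X/\pi)^{1/2}\}, \tag{3.4}$$

and so $\|X\|_2\le\sqrt3\|X\|_1$. Integrating over the unrevealed part of $\tilde B$ and using Minkowski's inequality, we obtain

$$\mathbb E(W_j^2\mid\mathcal F_{j-1})\le3W_{j-1}^2. \tag{3.5}$$

Iteration and the Cauchy–Schwarz inequality give (i).

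For (ii), write the rows of $\tilde B$ in an orthonormal basis containing $\omega$, and let $\zeta=\tilde B^T\omega$. Then $\Delta=\Delta_0+\langle D,\zeta\rangle$, where $\Delta_0$ and $D\in y^\perp$ depend only on the other rows. By (3.4), $\mathbb E\|D\|\le\sqrt{\pi/2}\,W$.

Let $\zeta_j=\langle\omega,g_j\rangle=\langle\zeta,e_j\rangle$ and $\bar\zeta_j=\mathbb E_Q(\zeta_j\mid\mathcal F_{j-1})$. Conditionally on $\mathcal F_{j-1}$, Gaussian integration by parts in $\zeta_j$ yields

$$W_{j-1}\bar\zeta_j=\mathbb E(\operatorname{sign}\Delta\,\langle D,e_j\rangle\mid\mathcal F_{j-1}).$$

Bessel's inequality now gives

$$\sum|b_j|\,\mathbb E_Q|\bar\zeta_j|\le W^{-1}\mathbb E\sum|b_j\langle D,e_j\rangle|\le W^{-1}\mathbb E\|D\|\le\sqrt{\pi/2}.$$

The variables $\zeta_j-\bar\zeta_j$ are martingale differences under $Q$. By (3.5) and the Cauchy–Schwarz inequality, $\mathbb E_Q(\zeta_j^2\mid\mathcal F_{j-1})\le3$. Hence $\mathbb E_Q|\sum b_j(\zeta_j-\bar\zeta_j)|\le\sqrt3$. Finally, $\sqrt3+\sqrt{\pi/2}<3$. □

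## 4. Localization of solutions

Let $y$ be a smooth map from an open subset of $\mathbb R^n$ to the unit sphere of $\mathbb R^{n+1}$. We call $g$ a *root* if $By(g)=g$. The range of $Y=y'(g)$ is orthogonal to $y(g)$, so the construction above defines $W(g)$ and $Q_g$. With $\varphi$ the standard Gaussian density, the Kac–Rice formula reads

$$\mathbb E\sum_{\text{roots }g}\Psi(g,B)=\int\mathbb E_{Q_g}\Psi(g,B)\,\nu(dg),\qquad\nu(dg)=W(g)\varphi(g)\,dg, \tag{4.1}$$

for measurable $\Psi\ge0$. To verify it on a set where $y_i\ne0$, solve $By(g)=g$ for the $i$th column of $B$ and apply the area formula with the other columns fixed. The Jacobian is $|y_i|^{-n}|\det(I-By'(g))|$. The factor $|y_i|^{-n}$ converts the density of that column into the conditional density of $By(g)$.

Call $g$ *$M$-regular* if $W(g)\le M$ and $\|y(g)-\theta(g)\|\le Mn^{-1/4}$.

**Proposition 4.1.** Fix $M,\eta>0$. The expected number of $M$-regular roots with $|S_t-R(g)|>\eta$ or $\|u_t-\theta(g)\|>\eta$ is negligible, uniformly in the map $y$.

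*Proof.* Let $\mathbf Q$ be the measure on pairs $(g,B)$ on the right of (4.1), restricted to $M$-regular $g$. Let $\mathbf P$ be the law in Lemma 3.2(ii), with $y$ replaced by $\theta(g)$ at all other $g$ with $\Pi g\neq0$. Then $\mathbf Q\le M\mathbf P$ on events determined by $g$. For events determined by $g,g_1,\dots,g_{t+1}$, Lemma 3.3(i) gives

$$\mathbf Q(\mathcal E)\le M3^{(t+1)/2}\,\mathbf P(\mathcal E)^{1/2}. \tag{4.2}$$

Thus both limits in Lemma 3.2(ii) hold under $\mathbf Q$. Since $\rho_t\to1$, this settles the assertion about $u_t$. We may also assume $R(g)\ge\alpha\sqrt n/2$.

Let $\bar h$ be the projection of $h$ onto the ball of radius $2\sqrt n$, and set

$$H=R(\rho_tg+\sigma_t\bar h)-\sigma_t\langle\theta(g),\bar h\rangle,\qquad H_0=\mathbb E_{\mathbf P}(H\mid g).$$

Under both measures,

$$S_t-R(g)=\sigma_t\langle\theta(g),h\rangle+(H-H_0)+(H_0-R(g))+o(1) \tag{4.3}$$

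in measure. We estimate the three terms, for any fixed $\eta'>0$.

By Lemma 3.3(ii), the first exceeds $\eta'$ in absolute value on a set of $\mathbf Q$-measure at most $3M\sigma_t/\eta'$. This is negligible.

By (2.1), $H$ is a Lipschitz function of $h$ with constant $8\sigma_t^2/\alpha^2\le C/t$. Gaussian concentration gives

$$\mathbf P(|H-H_0|>\eta'\mid g)\le2e^{-c\eta'^2t^2}.$$

This outweighs the exponential factor in (4.2), so the second term is small outside a set of negligible $\mathbf Q$-measure.

Under $\mathbf P$, the first two terms of (4.3) are small outside a negligible set. So is the left side, by Lemma 3.2 and (3.2). The same then holds for the third term. That term depends only on $g$, so the bound $\mathbf Q\le M\mathbf P$ applies to it. □

### Polyhedral cones

Until Proposition 4.3, let $K$ be polyhedral. Write $\gamma=R\omega+w$, where $R=R(\gamma)$ and $\omega=\theta(\gamma)$. Let $F$ be the face containing $\Pi\gamma$ in its relative interior, $L$ its span, and $k=\dim L$. The vectors with a given face form the orthogonal product of $\operatorname{ri}F$ and the normal cone of $F$.

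Consequently, given $(F,\omega,w)$, the radius $R$ is distributed as a chi variable $R_k$ with $k$ degrees of freedom. Let $\chi_k$ be its density, and let $\pi$ be the law of $(F,\omega,w)$ restricted to $k\ge1$. Since $\mathbb P(|R_k-\sqrt k|\le2)\ge1/2$, (2.2) implies

$$\mathbb P(|\sqrt k-\sqrt\delta|>v)\le Ce^{-cv^2}. \tag{4.4}$$

Put $u=|r|-\sqrt{k-1}$. The maximum of $\chi_k$ lies between an absolute positive constant and $1$. For $r>0$ we have $(\log\chi_k)''\le-1$, and $(\log\chi_k)'\ge-2u$ when $u\ge0$. Hence

$$\chi_k(r)\le e^{-u^2/2},\qquad ce^{-u^2}\le\chi_k(r)\le C(1+u)\mathbb P(R_k\ge r)\quad\text{if }u\ge0, \tag{4.5}$$

where the first inequality holds for all $r>0$. Also, $\chi_k(r)$ is bounded away from zero when $|u|$ is bounded and $k$ is large.

We now represent eigenpairs and nonzero solutions as roots. On each face the map $y$ extends smoothly to all $w\in L^\perp$. By (4.1), boundary points of the normal cones can therefore be ignored.

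**Eigenpairs.** Here $g=r\omega+w$ and $y=\omega$. Almost surely $r\ne0$. For each face and each sign of $r$, the vector $y$ is a smooth function of $g$. Its derivative is multiplication by $1/r$ on $L\cap\omega^\perp$ and zero on the orthogonal complement. If $A_j$ denotes a standard Gaussian $j\times j$ matrix, then

$$W=\mathbb E|\det(I-A_{k-1}/r)|,\qquad d\nu=\psi_k(r)\,dr\,d\pi,\qquad\psi_k(r)=\chi_k(|r|)W. \tag{4.6}$$

Taking $K=\mathbb R^k$ in this computation shows that $\psi_k$ is twice the intensity of real eigenvalues of $A_k$. The formula of Edelman, Kostlan and Shub (Ref. [9], Section 4) thus gives

$$\psi_k(r)=\sqrt{2/\pi}\;\mathbb P(R_{2k-2}>\sqrt2|r|)+\chi_k(|r|)\,\mathbb P(R_{k-1}\le|r|).$$

The first probability is at most $e^{-u_+^2}$. By (4.5),

$$\psi_k(r)\le2e^{-u_+^2/2},\qquad\psi_k(r)\le C(1+u_+)\mathbb P(R_k\ge|r|). \tag{4.7}$$

**Solutions under (Q1).** For a solution $x\ne0$, put $y=(x,1)/\sqrt{1+\|x\|^2}$ and $g=By$. Then $g=r\omega+w$, where

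$$r=r(x)=\frac{\lambda\|x\|}{\sqrt{1+\|x\|^2}},\qquad y=\left(\Pi g/\lambda,\ \sqrt{1-r^2/\lambda^2}\right).$$

In particular, $R(g)=r<\lambda$. The derivative $y'$ vanishes on $L^\perp$. It maps an orthonormal basis of $L$ ending with $\omega$ to orthogonal vectors of lengths $1/\lambda,\dots,1/\lambda,b$, where $b=(\lambda^2-r^2)^{-1/2}$. Hence

$$W=\mathbb E|\det(I-A_k\operatorname{diag}(1/\lambda,\dots,1/\lambda,b))|.$$

This depends on the cone only through $k$. For $K=\mathbb R^k$ there is almost surely exactly one solution. Therefore

$$d\nu=\chi_k(r)W\,dr\,d\pi,\qquad\int_0^\lambda\chi_k(r)W\,dr=1. \tag{4.8}$$

We can write $W=\mathbb E|X+bX'|$, where $(X,X')$ and $(X,-X')$ have the same law. By convexity and symmetry, $W$ is nondecreasing and $W/b$ is nonincreasing in $b$. Comparing with $r=\lambda-1$ and using (4.8), we get, for $\lambda>1$,

$$W\le\frac{\max\{1,(\lambda-r)^{-1/2}\}}{\mathbb P(\lambda-1\le R_k\le\lambda)}. \tag{4.9}$$

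**Solutions under (Q2).** Put $y=\omega=x/\|x\|$ and $s=1/\|x\|$. Then

$$g=A\omega=\lambda\omega+w-sq.$$

A face orthogonal to $q$ almost surely carries no nonzero solution, since $\lambda$ would be an eigenvalue of the compression of $A$ to $L$. On the other faces, $\beta=\langle q,\omega\rangle>0$.

The function $s\mapsto R(g+sq)$ is convex and nondecreasing, and at our value of $s$ it equals $\lambda$ and has slope $\beta$. So $R(g)\le\lambda$, and $g$ determines $(s,\omega,w)$. The Jacobian of $(s,\omega,w)\mapsto g$ is $\beta\lambda^{k-1}$.

The Jacobian of $(s,\omega,w)\mapsto g-A\omega$ is, up to sign,

$$\det\begin{pmatrix}\lambda I-A_{k-1}&q'\\ \zeta^T&\beta\end{pmatrix},$$

where $q'$ is the component of $q$ in $L\cap\omega^\perp$ and $\zeta$ is an independent standard Gaussian vector. Choose the first coordinate along $q'$ and expand along the last column. One minor is $\det(\lambda I-A_{k-1})$. The other is obtained from it by replacing one row with a centered Gaussian row, which does not increase the mean absolute value. Thus

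$$\beta W\le2\psi_k(\lambda)/\chi_k(\lambda),\qquad d\nu\le2\psi_k(\lambda)e^{s\langle q,\lambda\omega+w\rangle-s^2/2}\,ds\,d\pi. \tag{4.10}$$

Use the second bound in (4.7) to reinsert a radius $R\ge\lambda$, and put $z=R\omega+w$. Since $\beta\ge0$, the exponential is at most $e^{s\langle q,z\rangle-s^2/2}$. This is the density of a Gaussian shift by $sq$. We conclude that $\nu$ is dominated by the image of

$$C(1+u_+)\mathbf 1_{\{R(z)\ge\lambda\}}\,ds\,\varphi(\gamma)\,d\gamma \tag{4.11}$$

under the substitution

$$z=\gamma+sq,\qquad\omega=\theta(z),\qquad g=\gamma-(R(z)-\lambda)\omega.$$

Here $k$ is the dimension of the face of $\Pi z$, and $u=\lambda-\sqrt{k-1}$. By (4.4) and the Cauchy–Schwarz inequality, for fixed $s$,

$$\mathbb P(|\sqrt k-\sqrt\delta|>v)\le Ce^{s^2/2-cv^2}. \tag{4.12}$$

In particular, $\|1+u_+\|_2\le C(1+s+T)$ if $\lambda\le\sqrt\delta+T$.

**Proposition 4.2.** Let $K$ be polyhedral and $\tau>0$.

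(i) There is $T$ such that, for large $n$ and $0<\lambda\le\sqrt\delta-T$, CP (1.3) is solvable with probability at most $\tau$.

(ii) For each $T$ there is $M$ such that the following holds with probability at least $1-\tau$, for large $n$ and $|\lambda-\sqrt\delta|\le T$. All $K$-eigenvalues are positive, and all eigenpairs and solutions give $M$-regular roots.

*Proof.* The solution $x=0$ has probability $o(1)$ under **(Q1)** and is impossible under **(Q2)**. Since $\mathbb P(\|A\|>3\sqrt n)\to0$, we consider only eigenvalues with $|r|\le3\sqrt n$. Suppose $\lambda\le\sqrt\delta+T$.

Adjoin the radius $R$ to (4.6) and (4.8), and use (4.11) in the third case. In all three cases we then have $g=\gamma-\ell\omega$ with $\gamma$ standard Gaussian. We assign a *level* $v$ to each root as follows.

| Roots | $\ell$ | $v$ |
|---|---|---|
| Eigenpairs | $R(\gamma)-r$ | $\sqrt\delta-r$ |
| **(Q1)** | $R(\gamma)-r$ | $\sqrt\delta-\lambda$ |
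| **(Q2)** | $R(\gamma+sq)-\lambda$ | $s+(\sqrt\delta-\lambda)_+$ |

*Roots of high level.* Let $a=m/\|m\|$ in the first two cases and $a=q$ in the third. We claim that, for $v$ large in terms of $T$ and $\alpha$,

$$\langle a,\omega\rangle\ge\alpha/4,\qquad\ell\ge\alpha v/8,\qquad\langle a,\gamma\rangle\le\alpha^2v/64 \tag{4.13}$$

outside an event of Gaussian probability $Ce^{-cv^2}$. In the first two cases this follows from (2.2), because $v\le4\sqrt n$. In the third it is enough to show

$$\beta\ge\alpha/4,\qquad R(\gamma+sq)\ge R(\gamma)+\alpha s/4.$$

For $s\le8\sqrt n/\alpha$, these follow from (2.2) and convexity. For larger $s$, we have $\|\gamma\|\le\alpha s/4$ outside an event of probability $e^{-cs^2}$. Since $R(q)\ge\langle q,m\rangle/\|m\|\ge\alpha$, we get $R(\gamma+sq)-R(\gamma)\ge\alpha s/2$. Convexity gives $\beta\ge\alpha/2$. This proves the claim.

Put $e=(a,1)/\sqrt2$ and $Z=\langle a,Be\rangle$. For the unconditioned matrix, $Z$ is standard normal. Under $Q_g$,

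$$Z=\langle a,g\rangle\langle y,e\rangle+\langle a,\tilde Be\rangle.$$

On (4.13) we have $\langle a,g\rangle\le-\alpha^2v/64$ and $\langle y,e\rangle\ge\alpha/6$. So the first term is at most $-2c_0v$ for some $c_0=c_0(\alpha)>0$. The second term has subgaussian tails by Lemma 3.3(i) with $j=1$.

Now apply (4.1), using (4.7), (4.8) and (4.11) in the respective cases. The expected number of roots of level at least $V$, counted on the event $Z\ge-c_0V$, is at most

$$Ce^{-cV^2}+C\int_V^\infty(1+v+T)e^{-cv^2}\,dv.$$

Both this bound and $\mathbb P(Z<-c_0V)$ tend to zero as $V\to\infty$. Hence so does the probability that such a root exists. Applying this with $T=0$ proves (i).

*Roots of level below $V$.* Let $|\lambda-\sqrt\delta|\le T$. By (4.1), we may discard sets of arbitrarily small $\nu$-measure. By (4.4), (4.7), (4.8), (4.11) and (4.12), we may thus assume that $|\sqrt k-\sqrt\delta|$ is bounded.

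For eigenpairs, (4.7) lets us assume that $|r-\sqrt\delta|$ is bounded as well. Then $r>0$, $y=\theta(g)$, and $W=\psi_k(r)/\chi_k(r)$ is bounded.

Under **(Q1)**, (4.5) and (4.9) let us assume that $\lambda-r$ lies in a fixed compact subinterval of $(0,\infty)$. Then $W$ is bounded and $1-r^2/\lambda^2=O(n^{-1/2})$. Hence $\|y-\theta(g)\|=O(n^{-1/4})$.

Under **(Q2)**, we have $s\le V$. By (2.2), convexity and (4.11), we may assume $\beta\ge\alpha/4$. Then (4.10) bounds $W$, and (2.1) gives $\|y-\theta(g)\|\le2V/\lambda$. □

### General cones

**Proposition 4.3.** Let $K$ be any closed convex cone satisfying **(K)**, let **(Q1)** or **(Q2)** hold, and fix $\eta>0$.

(i) The probability that some eigenpair has $|r-S_t|>\eta$ or $\|\omega-u_t\|>\eta$ is negligible.

(ii) Uniformly for $0<\lambda\le\sqrt\delta-T$, the probability of solvability tends to zero when first $n\to\infty$ and then $T\to\infty$.

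(iii) For fixed $T$ and $|\lambda-\sqrt\delta|\le T$, the probability that (1.3) is solvable and $S_t>\lambda+\eta$ is negligible. Under **(Q1)**, so is the probability that some solution has $|r(x)-S_t|>\eta$.

(iv) Under **(Q1)**, for fixed $T$ and $\lambda>\sqrt\delta+T$, the probability that some solution has $|r(x)-\sqrt\delta|>T$ is at most $Ce^{-cT^2}+o(1)$.

*Proof.* First let $K$ be polyhedral. For positive eigenvalues and for each kind of solution, $g$ determines the face. Each family is therefore described by a single map $y$, and (i)–(iii) follow from Propositions 4.1 and 4.2. Part (iv) follows from (2.2), since $W\ge1$ and the measure (4.8) has mass at most one.

For general $K$, choose increasing polyhedral cones $K_l\subseteq K$ with dense union. Their projections converge to $\Pi$ locally uniformly, and for large $l$ they satisfy the assumptions with $\alpha/2$. We show that, almost surely, every eigenpair and every nonzero solution for $K$ is a limit of those for $K_l$.

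Nonzero solutions $x=\Pi z$ correspond to zeros of

$$\lambda\Pi z+(z-\Pi z)-q-A\Pi z.$$

Eigenpairs $(\theta(z),\log R(z))$ correspond to zeros of

$$(\log R(z))\Pi z+(z-\Pi z)-A\Pi z.$$

Where $(\Pi z)_i\ne0$, each map has the form $(\Pi z)_i(U(z)-A^{(i)})$. Here $A^{(i)}$ is the $i$th column of $A$, and $U$ is locally Lipschitz and independent of that column. By the area formula, for almost every $A^{(i)}$, the map $U$ has an invertible derivative at every preimage of $A^{(i)}$. Thus every zero is isolated, has local degree $\pm1$, and persists under locally uniform approximation.

Moreover, $S_t$ and $u_t$ are continuous under this approximation if $S_0,\dots,S_{t-1}>0$. By Lemma 3.2(i), this has probability $1-o(1)$. The exceptional events in (i)–(iv) are given by strict inequalities, so Fatou's lemma transfers the uniform bounds from $K_l$ to $K$. □

## 5. Regularization method

We first describe the $K$-spectrum.

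**Theorem 5.1.** Let **(K)** hold and let $A$ be standard Gaussian. For each $\eta>0$ there is $t=t(\alpha,\eta)$ such that, for all large $n$, the following holds with probability at least $1-\eta$. The matrix $A$ has $K$-eigenpairs, and every one of them satisfies

$$|r-S_t|\le\eta,\qquad\|\omega-u_t\|\le\eta.$$

In particular, the diameter of the $K$-spectrum tends to zero in probability. Moreover,

$$\sup_\lambda|\mathbb P(\Lambda<\lambda)-p(\lambda)|\to0.$$

*Proof.* By Proposition 4.3(ii), the problem with $\lambda=1$ and Gaussian $q$ is unsolvable with probability $1-o(1)$. On that event $\Lambda\ge1$, by Propositions 2.1 and 2.2(i), so eigenpairs exist. The inequalities are Proposition 4.3(i).

By Lemma 3.2(i), the Lévy distance between the laws of $\Lambda$ and $R(\gamma)$ now tends to zero. The latter is a mixture of chi distributions. It has an atom of mass $o(1)$ at zero and density at most one elsewhere. This gives uniform convergence of the difference of the distribution functions. □

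The same density bound shows that, uniformly in $\lambda$,

$$\mathbb P(|\Lambda-\lambda|\le\eta)\le2\eta+o(1). \tag{5.1}$$

We can now prove the main result.

**Theorem 5.2.** Let $A$ be standard Gaussian, and let **(K)** and one of **(Q1)**, **(Q2)** hold. For each $\lambda>0$, the following statements are equivalent outside an event whose probability tends to zero uniformly in $\lambda$:

(a) CP (1.3) has a solution;

(b) CP (1.3) has a solution for every right-hand side;

(c) for some strongly convex $\mu$, all problems (1.2) are solvable, their solutions form a bounded set, and all limit points as $\varepsilon\to0$ solve (1.3);

(d) condition **(H)** holds;

(e) condition **(C2)** holds;

(f) $\lambda>\Lambda$.

Their common probability is $p(\lambda)+o(1)$, uniformly in $\lambda$.

*Proof.* By Propositions 2.1 and 2.2, we always have (f)⇒(e)⇒(d)⇒(c)⇒(a) and (f)⇒(b)⇒(a). It remains to bound the probability that (a) holds and $\lambda\le\Lambda$.

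Choose $T$ large. For $\lambda\le\sqrt\delta-T$, this probability is small by Proposition 4.3(ii). For $\lambda\ge\sqrt\delta+T$, it is small by Theorem 5.1 and (2.2).

For the remaining $\lambda$, Proposition 4.3(i),(iii) shows that, outside a negligible event, solvability implies

$$\Lambda\le S_t+\eta\le\lambda+2\eta.$$

By (5.1), $\mathbb P(\lambda\le\Lambda\le\lambda+2\eta)\le4\eta+o(1)$, and $\eta$ is arbitrary. The last assertion follows from Theorem 5.1. □

In particular, the test $S_t<\lambda$ decides solvability with any prescribed error probability for large $n$. The number of matrix–vector products and projections it needs does not depend on $n$.

**Corollary 5.3.** Let $\lambda=\sqrt{n/2}+s$ with $s$ fixed, and let **(Q1)** or **(Q2)** hold. The probability of solvability tends to $\Phi(s\sqrt{8/5})$ for the orthant and to $\Phi(s\sqrt{4/3})$ for the second-order cone.

*Proof.* For the orthant, $R(\gamma)^2=\sum(\gamma_i)_+^2$, and each term has mean $1/2$ and variance $5/4$. So $R(\gamma)-\sqrt{n/2}$ is asymptotically centered normal with variance $5/8$. For the second-order cone,

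$$R(\gamma)=(\gamma_1+\|(\gamma_2,\dots,\gamma_n)\|)/\sqrt2$$

with probability $1-o(1)$, and the limiting variance is $3/4$. □

For Lotka–Volterra systems with unit growth rates and interaction matrix $-I+\sigma A/\sqrt n$, we have $\lambda=\sqrt n/\sigma$. At $\sigma=\sqrt2+\tau/\sqrt n$, an uninvadable equilibrium therefore exists with probability tending to $\Phi(-\tau\sqrt{2/5})$.

Finally, $\Lambda$ also governs the choice of regularizer and the size of the regularized solutions.

**Theorem 5.4.** Let **(K)** hold, let $A$ be standard Gaussian, and fix $\eta\in(0,1)$.

(i) With probability tending to one, the following holds simultaneously for all $\lambda$ and all $q\in\mathbb R^n$. If $\lambda>\Lambda$, then **(C2)** holds. If $\lambda<\Lambda-\eta$, then **(H)** fails, and for every strongly convex $\mu$ the solutions of the problems (1.2), $\varepsilon>0$, form an unbounded set.

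(ii) Let **(Q1)** hold and $\mu(x)=\|x\|^2/2$. For each $\lambda>0$ and $\varepsilon\ge0$, with probability tending to one uniformly in these parameters, every solution of (1.2) satisfies

$$\left|\,\|z^\varepsilon\|^2\,\frac{(\lambda+\varepsilon)^2-\Lambda^2}{\Lambda^2}-1\right|\le\eta.$$

*Proof.* (i) With probability $1-o(1)$, the interval $J=(-\infty,\Lambda-\eta)$ contains $1$ and no $K$-eigenvalue, and the problem with $\lambda=1$ is unsolvable for some $q$. Apply Propositions 2.1 and 2.2.

(ii) Problem (1.2) is CP (1.3) with $\lambda+\varepsilon$ in place of $\lambda$, so we may take $\varepsilon=0$. A solution satisfies $\|x\|^2=r^2/(\lambda^2-r^2)$ with $r=r(x)$. It is enough to show that $|r-\Lambda|$ is small relative to both $\Lambda$ and $|\lambda-\Lambda|$.

Take $T$ large. Each of the following statements holds outside an event of small probability. If $\lambda<\sqrt\delta-T^2$, there are no solutions. If $|\lambda-\sqrt\delta|\le T^2$, then $r-\Lambda=o(1)$ by Proposition 4.3(i),(iii), while (5.1) keeps $|\lambda-\Lambda|$ away from zero. If $\lambda>\sqrt\delta+T^2$, then $|r-\Lambda|\le2T$ and $\lambda-\Lambda\ge T^2-T$, by Proposition 4.3(iv) and Theorem 5.1. In all cases $\Lambda$ has order $\sqrt n$. □

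**Remark 5.5.** The older conditions **(A1)**, **(A2)**, **(C1)** of Ref. [13] require the test point $y$ to lie in a fixed compact set. They cannot be added to Theorem 5.2. Indeed, they force $\lambda\ge\langle A\omega,\omega\rangle$ for every unit vector $\omega\in K$. On the orthant this means $\lambda\ge(1+o(1))\sqrt n$, by Ref. [15], Theorem 2, with zero signal. Passing to **(C2)** and **(H)** thus lowers the required $\lambda$ by a factor of at least $\sqrt2$, asymptotically. By Theorem 5.2, any further weakening that still guarantees solvability gains only a vanishing fraction of instances in this model.

Our proofs give no rate of convergence, and they use both the independence and the normality of the entries of $A$. They do not determine the number of solutions in the critical window.
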